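# Batch Off-Policy Search by Simultaneous Perturbation: Convergence without a Vanishing Bias, and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fonteneau and Prashanth (2014) proposed four policy search algorithms that repeatedly call the model-free Monte Carlo (MFMC) evaluator on one batch of transitions. Their convergence theorem assumes that the evaluation error is asymptotically negligible along the run. We remove this assumption and determine the accuracy attainable from $n$ transitions. For a Lipschitz system with state-action dimension $D$, discounted contraction and a $\beta$-smooth cost-to-go, the minimax stationarity error has exact order $n^{-(\beta-1)/(\beta(D+2))}$. Every limit point of the smoothed functional algorithms attains this order up to a logarithm, with no complexity assumption on the policy class. For $2\le\beta\le3$, a random iterate of the SPSA algorithms attains the same bound under a VC condition. Without that condition, SPSA can fail however large the batch is.

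## 1 Introduction

This paper concerns discounted optimal control in the batch mode setting, where a finite set of noisy one-step transitions is the only information about the system. Fonteneau and Prashanth (2014), henceforth FP, estimate the cost-to-go $J(\theta)$ of a parameterized policy by MFMC, which assembles artificial trajectories from the batch. They update $\theta$ using either simultaneous perturbation stochastic approximation (SPSA) or smoothed functional (SF) estimates.

Their Theorems 1 and 2 assert convergence to the stationary set of $J$ under a condition, (A6), which requires the tail sums of the step-size-weighted evaluation errors to vanish. FP leave open when these errors are negligible. There are two obstacles. The errors do not average out, because the batch never changes. Moreover, the iterates depend on the batch and the MFMC estimate is discontinuous in $\theta$, so error bounds for a fixed policy do not apply along the run.

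We prove the following without (A6).

1. All limit points of the SF algorithms are nearly stationary, with an explicit bound in $n$ (Theorem 1).
2. MFMC is uniformly accurate over policy classes satisfying a VC condition (Lemma 3). This gives convergence of the SPSA algorithms. We also obtain finite-time bounds for all four algorithms (Theorem 2).
3. The VC condition cannot be dropped for SPSA, even for infinitely differentiable policies (Proposition 1).
4. Under the contraction condition used in FP's analysis of MFMC, the rate is optimal among all algorithms up to a logarithm. A randomized variant removes the logarithm (Theorem 3).

To our knowledge, these are the first rates in the batch size for policy search with MFMC.

## 2 Related work

**Batch mode reinforcement learning.** MFMC is due to Fonteneau et al. (2010), who bound its bias and variance for one policy. Giegrich et al. (2023) prove consistency of a related resampling method from episodic data, also for one policy. The uniform bounds of Kearns et al. (2000) and Ng and Jordan (2000) use independent scenarios from a simulator, whereas MFMC trajectories compete for the same transitions. Vijayan and Prashanth (2021) analyze off-policy SF algorithms based on importance sampling, which does not apply to our deterministic policies with continuous actions. Haußmann et al. (2026) obtain the exponent $1/(D+2)$ for the loss of fitted Q-iteration with a Bellman-complete class and fresh samples in each round. We use a single batch and no function approximator, and our criterion is stationarity.

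**Optimization with biased measurements.** Tadić and Doucet (2017) bound the limiting error of gradient search in terms of the bias along the run. Bhavsar and Prashanth (2020) assume an oracle whose bias is controlled at every query by a sample-size parameter. Jin et al. (2018) apply Gaussian smoothing to an empirical objective that is assumed uniformly close to the true one. In our setting, such premises are what must be proved, and uniform closeness can be false (Section 7).

**Borrowed tools.** We use the change of measure of PAC-Bayes theory (McAllester, 1999), the double sample of Vapnik and Chervonenkis (1971), and higher-order kernels (Polyak and Tsybakov, 1990). Lemma 4 adapts the Moreau envelope argument of Davis and Drusvyatskiy (2019). Its almost sure conclusions are in the spirit of Li and Milzarek (2022) and Tadić and Doucet (2017). Theorem 3 uses Le Cam's two-point method and the exponential mechanism (McSherry and Talwar, 2007), which Lowy et al. (2024) employ to initialize a private search for stationary points.

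## 3 The Setting

The system is $x_{t+1}=f(x_t,u_t,w_t)$, with states in $\mathcal X\subset\mathbb R^{d_{\mathcal X}}$, actions in $\mathcal U\subset\mathbb R^{d_{\mathcal U}}$, i.i.d. disturbances $w_t\sim p_{\mathcal W}$ and costs $c(x_t,u_t,w_t)\in[0,1]$. Put $D=d_{\mathcal X}+d_{\mathcal U}$. For a given $x_0$ and $\gamma\in(0,1)$, let
$$J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t c(x_t,\mu^\theta(x_t),w_t),\qquad J_{\max}=\frac1{1-\gamma}.$$

The search is over a compact convex set $\Theta\subset\mathbb R^N$. Since perturbed parameters leave $\Theta$, we take $\mu^\theta$ to be defined for all $\theta\in\mathbb R^N$. A family given near $\Theta$ can be extended by smoothly cutting off its parameter. All maps are jointly Borel, and probability spaces are complete.

The batch is $\mathcal F_n=\{(z^l,c^l,y^l)\}_{l=1}^n$, where $z^l=(x^l,u^l)$, $c^l=c(z^l,w^l)$ and $y^l=f(z^l,w^l)$. As in FP's analysis, the pairs $z^l$ are fixed and the $w^l$ are i.i.d. with law $p_{\mathcal W}$. We use the metric
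$$d((x,u),(x',u'))=\|x-x'\|_{\mathcal X}+\|u-u'\|_{\mathcal U}.$$
The dispersion $\alpha_k$ is the supremum over $z\in\mathcal X\times\mathcal U$ of the distance from $z$ to its $k$-th nearest neighbor among the $z^l$.

Let $\Gamma$ be the Euclidean projection onto $\Theta$. We measure stationarity of a function $F$ by
$$r_F(\theta)=|\theta-\Gamma(\theta-\nabla F(\theta))|.$$
This equals $|\nabla F(\theta)|$ when the projection is inactive, and
$$|r_F(\theta)-r_{F'}(\theta)|\le|\nabla F(\theta)-\nabla F'(\theta)|.\tag{1}$$
Write $r=r_J$. The stationary set is $\mathcal Z=\{\theta\in\Theta:r(\theta)=0\}$.

Two assumptions hold throughout.

**(A1)** The set $\mathcal X\times\mathcal U$ is bounded. For every $w$, the maps $f(\cdot,w)$ and $c(\cdot,w)$ are Lipschitz with constants $L_f$ and $L_c$. Every $\mu^\theta$ is $L$-Lipschitz.

**(A2)** For some $\beta>1$ and $k=\lceil\beta\rceil-1$, the partial derivatives of $J$ of orders $1,\dots,k$ are bounded by $M$. Those of order $k$ are $(\beta-k)$-Hölder with constant $M$.

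The Taylor expansions in FP's proof correspond to (A2) with $\beta=2$.

Put $\Lambda=L_f(1+L)$ and fix $s\in(0,1]$ with $\gamma\Lambda^s<1$. Such an $s$ always exists. FP's analysis of MFMC uses the contraction condition $\gamma\Lambda<1$, which permits $s=1$.

## 4 MFMC Estimation of a Policy

Fix integers $p,T$ with $pT\le n$. MFMC builds $p$ trajectories of length $T$, each starting at $x_0$. To extend trajectory $i$ from its state $x_t^i$, it selects the unused index $l_t^i$ whose pair is nearest to $(x_t^i,\mu^\theta(x_t^i))$, breaking ties by index. It then sets $x_{t+1}^i=y^{l_t^i}$. The estimate and its error are
$$\hat J(\theta)=\frac1p\sum_{i=1}^p\sum_{t<T}\gamma^tc^{l_t^i},\qquad e(\theta)=\hat J(\theta)-J(\theta).$$

We allow two orders of construction.

- In the *original order* of FP, each trajectory is completed before the next begins. Put $k_t=pT$.
- In the *stagewise order*, all trajectories take step $t$ before any takes step $t+1$. Put $k_t=p(t+1)$.

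In either order, a selection at stage $t$ lies within distance $\alpha_{k_t}$ of its query. The stagewise order saves a logarithmic factor.

## 5 Algorithms

All four algorithms use a constant $\delta\in(0,1]$, deterministic step-sizes $a_t\in(0,1]$, and i.i.d. perturbations $\Delta_t$ independent of the batch. They have the form
$$g_t=\psi(\Delta_t)\frac{\hat J(\theta_t+\delta\Delta_t)-\hat J(\theta_t-\delta\Delta_t)}{2\delta},\qquad \theta_{t+1}=\Gamma_{A_t}\big(\theta_t-a_tA_t^{-1}g_t\big).\tag{2}$$
Here $\Gamma_A$ projects onto $\Theta$ in the norm $|v|_A=(v^\top Av)^{1/2}$.

### 5.1 First order algorithms

These take $A_t=I$.

**MCPG-SPSA.** The vector $\Delta$ has independent Rademacher coordinates, and $\psi(\Delta)=\Delta$.

**MCPG-SF.** The vector $\Delta$ is standard Gaussian, and $\psi(v)=q(v)v-\nabla q(v)$. Here $q$ is the unique polynomial of degree at most $\lceil\beta\rceil-2$ such that
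$$\mathbb E[q(\Delta)P(\Delta)]=P(0)\quad\text{for all polynomials }P\text{ of degree at most }\lceil\beta\rceil-2.\tag{3}$$
It exists by the Riesz representation theorem and is even by uniqueness.

For $\beta\le3$ we have $q=1$, so both recursions are exactly those of FP.

### 5.2 Second order algorithms

**MCPN-SPSA** and **MCPN-SF** use the same gradient estimates, with
$$A_t=\Upsilon(H_t),\qquad H_{t+1}=(1-a_t)H_t+a_tY_t.$$
Here $H_0$ is symmetric and $Y_t$ is FP's symmetric Hessian sample. For SF it is
$$Y_t=\delta^{-2}(\Delta_t\Delta_t^\top-I)\big[\hat J(\theta_t+\delta\Delta_t)+\hat J(\theta_t-\delta\Delta_t)\big].$$
We use only that the conditional second moment of $Y_t$ is $O(\delta^{-4})$. This holds for both variants because $0\le\hat J\le J_{\max}$.

We adopt two conventions for MCPN. First, $\Upsilon$ clips eigenvalues to a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Second, the projection in (2) uses the metric $A_t$, whereas FP use the Euclidean one. A Euclidean projection of a Newton step need not give descent at the boundary (Bertsekas, 1982). The two projections agree when $N=1$ or when the step stays in $\Theta$.

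## 6 Main Results

Constants $C$ may depend on $\gamma,s,\beta,N,D,\lambda_\pm$, the diameter of $\Theta$, and the constants in the assumptions in force. They do not depend on $n,p,T,\delta,\eta$ or the step-sizes. The results of this section are proved in the appendix.

### 6.1 Analysis of the MFMC estimator

Define
$$L_Q=\frac{L_c^s}{1-\gamma\Lambda^s},\qquad B=L_Q\sum_{t<T}\gamma^t\alpha_{k_t}^s+\gamma^TJ_{\max},\qquad\sigma^2=\frac{J_{\max}^3}{4p}.$$
The first lemma is a martingale form of the analysis of Fonteneau et al. (2010).

**Lemma 1.** For every $\theta$ there is a random variable $m(\theta)$ such that $|e(\theta)-m(\theta)|\le B$ and $\mathbb E\exp(\lambda m(\theta))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.

*Remark.* We do not use FP's Lemma 2, in which the bias is also multiplied by $p^{-1/2}$. That form fails for $c\equiv1$, where $|e|=\gamma^TJ_{\max}$ for every $p$.

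The next lemma controls all Gaussian averages of the error at once. Let $\mathcal E(\theta)=(\mathbb E_\Delta\, e(\theta+\delta\Delta)^2)^{1/2}$, with $\Delta$ standard Gaussian.

**Lemma 2.** Fix a ball of radius $R$ in $\mathbb R^N$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $\theta$ in the ball satisfies
$$\mathcal E(\theta)\le\varepsilon(R,\eta):=B+2\sigma\sqrt{\frac N2\ln\Big(1+\frac{R^2}{N\delta^2}\Big)+\ln\frac2\eta}.$$

SPSA averages over finitely many points, so it needs control at individual parameters. Let $\Theta^+=\Theta+[-1,1]^N$.

**(A3)** The map $\theta\mapsto\mu^\theta(x)$ is $L'$-Lipschitz on $\Theta^+$ for every $x$. The family of sets
$$\big\{(x,z,z'):d((x,\mu^\theta(x)),z)\le d((x,\mu^\theta(x)),z')\big\},\qquad\theta\in\Theta^+,$$
has finite VC dimension $\nu$.

The VC condition holds when the norms and $(\theta,x)\mapsto\mu^\theta(x)$ are semialgebraic, since semialgebraic families have finite VC dimension (Goldberg and Jerrum, 1995). This covers linear policies and ReLU networks with the usual norms.

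**Lemma 3.** Under (A3), with probability at least $1-\eta$,
$$\sup_{\theta\in\Theta^+}|e(\theta)|\le B+C\sqrt{\ln(2n/\eta)/p}.$$

### 6.2 Analysis of the MCPG and MCPN algorithms

**(A4)** $\alpha_k\le C_0(k/n)^{1/D}$ for $\ln n\le k\le n$.

**(A5)** $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$.

Assumption (A4) holds, for example, for a regular grid in a cube. Under (A4), put $\varepsilon_n=(\ln n/n)^{s/(D+2s)}$ for the stagewise order and $\varepsilon_n=(\ln^2n/n)^{s/(D+2s)}$ for the original order. Set
$$T=\Big\lceil\frac{\ln n}{\ln(1/\gamma)}\Big\rceil,\qquad p=\lceil\varepsilon_n^{-2}\ln n\rceil,\qquad\delta=\varepsilon_n^{1/\beta},\qquad\rho_n=\varepsilon_n^{1-1/\beta}.\tag{4}$$
Statements about rates are for sufficiently large $n$.

**Theorem 1.** Assume (A1), (A2) and (A5), and let $\Theta$ lie in a ball of radius $R$. With probability at least $1-\eta$ over the batch, MCPG-SF and MCPN-SF satisfy, from any initial point,
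$$\limsup_{t\to\infty}r(\theta_t)\le C\Big(\frac{\varepsilon(R,\eta)}\delta+\delta^{\beta-1}\Big)$$
almost surely over the perturbations. Under (A4) and (4), with $\eta=n^{-2}$, the right side is at most $C\rho_n$.

Since $r$ is continuous and $\Theta$ is compact, all limit points therefore lie within a deterministic distance of $\mathcal Z$ that tends to zero with $n$.

**Theorem 2.** Assume (A1), (A2), (A4) and the choice (4). Consider an SF algorithm with $\beta\ge2$, or an SPSA algorithm with $2\le\beta\le3$ under (A3). With probability at least $1-n^{-2}$ over the batch, the following hold.

(i) Let $K=0$ for MCPG and $K=\delta^{-2}$ for MCPN. For every $k\ge1$,
$$\frac{\sum_{t<k}a_t\,\mathbb E[r(\theta_t)^2\mid\mathcal F_n]}{\sum_{t<k}a_t}\le C\Big(\rho_n^2+\frac{1+(1+K)\sum_{t<k}a_t^2}{\sum_{t<k}a_t}\Big).$$

(ii) Suppose also that (A5) holds and $J(\mathcal Z)$ has empty interior, as it does when $\mathcal Z$ is countable. Then $\limsup_t\operatorname{dist}(\theta_t,\mathcal Z)\le\omega_n$ almost surely, for a deterministic sequence $\omega_n\to0$.

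In particular, run MCPG for $k=\lceil\rho_n^{-4}\rceil$ iterations with $a_t=k^{-1/2}$. A uniformly chosen iterate then has root mean square residual $O(\rho_n)$.

### 6.3 Optimality

By the *grid* we mean the $n=k^D$ midpoints of the regular partition of $[-1,1]^D$ into cubes. Write $\bar v$ for the first coordinate of a vector $v$, and $\mathbf e_1$ for the first basis vector. Fix a smooth, compactly supported $\chi:\mathbb R\to[-1,1]$ that is the identity on $[-3/4,3/4]$.

**Theorem 3.**

(i) Under (A1), (A2) and (A4), there is a randomized estimator $\hat\theta$, which uses the batch only through stagewise MFMC, such that
$$\mathbb E\,r(\hat\theta)\le Cn^{-\frac{s(\beta-1)}{\beta(D+2s)}}.$$

(ii) Fix $d_{\mathcal X},d_{\mathcal U},N\ge1$, $\gamma\in(0,1)$, $\beta>1$ and $L_f,L_c,M>0$. Let $\mathcal X\times\mathcal U=[-1,1]^D$, with Euclidean norms and the grid design. Take $x_0=\mathbf e_1$, $\Theta=[-\frac12,\frac12]^N$ and the linear policies $\mu^\theta(x)=\chi(\bar\theta)\bar x\,\mathbf e_1$. There is $c_0>0$ such that every estimator, randomized or not, satisfies
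$$\sup\mathbb E\,r(\hat\theta)\ge c_0\,n^{-\frac{\beta-1}{\beta(D+2)}},$$
where the supremum is over systems satisfying (A1) and (A2).

The bounds match when $\gamma\Lambda<1$. The policies in (ii) satisfy (A3), so the lower bound also applies in the setting of Theorem 2. It shows that no algorithm can guarantee exact convergence to $\mathcal Z$ from a fixed batch. Once (A6) is removed, a positive residual is unavoidable.

## 7 An Illustration: SPSA without the VC Condition

**Proposition 1.** There are a fixed system and a fixed infinitely differentiable policy family, with $N=1$, $D=4$ and $\Theta=[-\frac12,\frac12]$, that satisfy (A1) and (A2) for every $\beta$ and have the following property.

Use the grid with $n=k^4$, $k$ even. Let $\delta\to0$, $p\to\infty$, $p=o(n^{3/8})$, $T\ge2$ and $pT=o(n)$. There are numbers $a_n^*>0$ such that, with probability tending to one, MCPG-SPSA started at $1/2$ with any step-sizes $a_t\le a_n^*$ has $r(\theta_t)=1/2$ for all $t$.

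These conditions include the choice (4), under which MCPG-SF succeeds on the same example by Theorem 1.

*Proof.* Fix smooth functions $\phi_0,\phi_1:\mathbb R\to[0,1]$. Let $\phi_1$ equal $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Let $\phi_0$ equal $1$ on $[-\frac13,\frac13]$ and $0$ outside $(-\frac12,\frac12)$.

Take $\mathcal X=[-1,1]^3$ and $\mathcal U=[-1,1]$ with Euclidean norms, and $x_0=\mathbf e_1$. The disturbance consists of a uniform point $w'\in[-\frac14,\frac14]^3$ and an independent fair bit $w''$. Define
$$f=\phi_1(\bar x)w'-(1-\phi_1(\bar x))\mathbf e_1,\qquad c=\phi_1(\bar x)\frac{1+u}2+\phi_0(\bar x)w'',$$
$$\mu^\theta(x)=\phi_1(\bar x)\chi(\theta)+\phi_0(\bar x)\mathbf 1_{\{\theta<0\}}\exp(-\theta^{-2})\sin(\bar x/\theta).$$
Then $J(\theta)=(1+\chi(\theta)+\gamma)/2$. Assumptions (A1) and (A2) hold, and $r=1/2$ on $[0,\frac12]$.

Since $\alpha_{pT}\to0$, for large $n$ stage $0$, stage $1$ and the later stages select from three disjoint regions. Stage $1$ costs are fair bits, and later costs are zero.

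The stage $0$ distances are piecewise affine in $\theta$ on $[-\frac34,\frac34]$. Hence there is a deterministic $\tau\in(0,\delta)$ such that the stage $0$ selections are constant on each of
$$I_-=(-\tau,0),\qquad I_+=(2\delta-\tau,2\delta).$$
Decrease $\tau$ so that also $\exp(-\tau^{-2})<1/k$.

On $I_+$, the stage $1$ action is zero. So $\hat J$ is constant there, and it uses $p$ independent fair bits. Thus $\hat J=\frac12+\frac\gamma2+o_P(1)$ on $I_+$.

On $I_-$, the stage $1$ states $y_1,\dots,y_p$ are i.i.d. uniform. Their nearest grid states are distinct with probability $1-O(p^2/k^3)\to1$. In that case, trajectory $i$ uses its nearest grid state with action $1/k$ or $-1/k$, according to the sign of $\sin(\bar y_i/\theta)$.

The $\bar y_i$ are almost surely rationally independent. By Kronecker's theorem, the points $(\bar y_i/\theta)_{i\le p}$, $\theta\in I_-$, are dense modulo $2\pi$. So on some open interval $I\subset I_-$, every trajectory selects the larger of its two bits. These $2p$ bits are independent and fair given the $y_i$. Thus $\hat J=\frac12+\frac{3\gamma}4+o_P(1)$ on $I$.

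With probability tending to one, the gradient estimate is therefore negative throughout $I+\delta\subset(0,\delta)$, so the algorithm moves upward there. Choose $a_n^*$ so small that $a_n^*J_{\max}/(2\delta)<|I|$ with probability tending to one. The iterates then cannot cross $I+\delta$ from above, and they remain positive. ∎

## 8 Conclusions

The vanishing-bias condition is unnecessary for the SF algorithms, and a VC condition replaces it for SPSA. Under discounted contraction, the resulting rates are minimax optimal up to a logarithm.

Some limits remain. We have no matching lower bound when $\gamma\Lambda\ge1$. For SPSA, the rate concerns a random iterate, while the statement about limit points has no rate. The estimator that removes the logarithm requires global minimization. Finally, as in FP's analysis, the sampled state-action pairs may not depend on the disturbances.

## Appendix A. Error of the MFMC estimator

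### A.1 Proof of Lemma 1

Let $V^\theta$ and $Q^\theta$ be the state and state-action cost-to-go functions. Start from two pairs $z,z'$ and then follow $\mu^\theta$ with common disturbances. At time $t$ the pairs are within $\Lambda^td(z,z')$, so the costs differ by at most
$$\min\{1,L_c\Lambda^td(z,z')\}\le(L_c\Lambda^td(z,z'))^s.$$
Summing gives
$$|Q^\theta(z)-Q^\theta(z')|\le L_Q\,d(z,z')^s.\tag{5}$$

For $V:\mathcal X\to[0,J_{\max}]$, let $\xi_l(V,w)$ be $c(z^l,w)+\gamma V(f(z^l,w))$ minus its mean over $w$. It ranges in an interval of length $J_{\max}$. Using the indices selected for $\theta$, put
$$m(\theta,V)=\frac1p\sum_{i,t}\gamma^t\xi_{l_t^i}(V,w^{l_t^i}),\qquad m(\theta)=m(\theta,V^\theta).$$
The Bellman equation and telescoping give
$$e(\theta)-m(\theta)=\frac1p\sum_{i,t}\gamma^t\Big[Q^\theta(z^{l_t^i})-Q^\theta(x_t^i,\mu^\theta(x_t^i))\Big]-\frac{\gamma^T}p\sum_iV^\theta(x_T^i).$$
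By (5), the absolute value is at most $B$.

Reveal the disturbances in the order of selection. The next index is determined by the revealed disturbances and has not been used before. Its disturbance therefore has conditional law $p_{\mathcal W}$, and $m(\theta)$ is a sum of martingale differences. The squared lengths of their ranges sum to at most
$$\frac{J_{\max}^2}p\sum_{t\ge0}\gamma^{2t}\le4\sigma^2.\tag{6}$$
Hoeffding's lemma completes the proof. ∎

### A.2 Proof of Lemma 2

Let $Z$ be an independent standard normal variable. By Lemma 1,
$$\mathbb E\exp\Big(\frac{m(\theta)^2}{4\sigma^2}\Big)=\mathbb E\exp\Big(\frac{Zm(\theta)}{\sqrt2\,\sigma}\Big)\le\mathbb E\exp(Z^2/4)=\sqrt2.$$
Let $\theta_c$ be the center of the ball, $v=\delta^2+R^2/N$ and $\pi=\mathcal N(\theta_c,vI)$. By Fubini's theorem and Markov's inequality, $\int\exp(m^2/4\sigma^2)\,d\pi\le2/\eta$ with probability at least $1-\eta$.

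On this event, the Donsker–Varadhan inequality gives, simultaneously for all probability measures $\pi'$,
$$\frac1{4\sigma^2}\int m^2\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\ln\frac2\eta.$$
For $\pi'=\mathcal N(\theta,\delta^2I)$ with $|\theta-\theta_c|\le R$,
$$\mathrm{KL}(\pi'\|\pi)=\frac12\Big[\frac{N\delta^2+|\theta-\theta_c|^2}v-N+N\ln\frac v{\delta^2}\Big]\le\frac N2\ln\frac v{\delta^2}.$$
The claim follows from $|e-m|\le B$ and the triangle inequality in $L^2(\pi')$. ∎

### A.3 Proof of Lemma 3

*Covering the value functions.* By (5) and the Bellman equation,
$$\|V^\theta-V^{\theta'}\|_\infty\le L_Q(L'|\theta-\theta'|)^s+\gamma\|V^\theta-V^{\theta'}\|_\infty.$$
Hence $\{V^\theta:\theta\in\Theta^+\}$ contains a deterministic $1/n$-net $\mathcal V$ with $\ln|\mathcal V|\le C\ln(2n)$. Also $|m(\theta,V)-m(\theta,V')|\le2J_{\max}\|V-V'\|_\infty$. It therefore suffices to bound $\sup|m(\theta,V)|$ over $\theta\in\Theta^+$ and $V\in\mathcal V$.

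*A second sample.* Let $(\tilde w^l)$ be an independent copy of the disturbances. Define $\tilde m(\theta,V)$ by keeping the indices selected from the real batch and replacing $w^l$ by $\tilde w^l$ in the summands. The indices are distinct, so given the real disturbances, $\tilde m$ has mean zero and variance at most $\sigma^2$ by (6). Chebyshev's inequality, applied to a pair $(\theta,V)$ attaining the supremum of $|m|$, gives
$$\mathbb P(\sup|m|>u+2\sigma)\le\tfrac43\,\mathbb P(\sup|m-\tilde m|>u).\tag{7}$$

*Counting selection rules.* Generate the two samples by first drawing i.i.d. variables $w^{l,0},w^{l,1}$, and then independent fair bits that decide which member of each pair is real. Condition on the pairs. Whatever the bits and $\theta$ are, every state queried by MFMC belongs to
$$S=\{x_0\}\cup\{f(z^l,w^{l,j}):l\le n,\ j=0,1\}.$$

Call two parameters equivalent if their sets in (A3) agree on all triples $(x,z^l,z^{l'})$ with $x\in S$. By Sauer's lemma there are at most $((2n+1)n^2+1)^\nu\le(4n^3)^\nu$ classes. The classes do not depend on the bits. By induction over the selections, equivalent parameters select the same indices for every value of the bits.

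*Concentration.* Fix a class and $V\in\mathcal V$. Each index is determined by the bits of earlier selected indices, and its own bit is still fair. So $m-\tilde m$ is a sum of martingale differences, those of stage $t$ being bounded in absolute value by $\gamma^tJ_{\max}/p$. By Azuma's inequality, (6) and a union bound,
$$\mathbb P(\sup|m-\tilde m|>u)\le2|\mathcal V|(4n^3)^\nu\exp(-u^2/8\sigma^2).$$
Together with (7) and Lemma 1, this proves the claim. ∎

## Appendix B. Convergence of the policy search algorithms

### B.1 A descent lemma

Write $\mathbb E_t$ for expectation given the batch and the perturbations before iteration $t$.

**Lemma 4.** Let $\nabla F$ be bounded by $\ell$ and $\ell$-Lipschitz on $\Theta$. Let $\theta_t$ follow the update in (2), where $A_t$ is known before iteration $t$ and $\lambda_-I\preceq A_t\preceq\lambda_+I$. Suppose
$$|\mathbb E_tg_t-\nabla F(\theta_t)|\le b,\qquad\mathbb E_t|g_t|^2\le G^2,\qquad\mathbb E_t\|A_{t+1}-A_t\|^2\le K^2a_t^2.$$
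Put $r_t=r_F(\theta_t)$. In this lemma, $C$ depends only on $\ell,G,\lambda_\pm$ and the diameter of $\Theta$.

(a) $\sum_{t<k}a_t\mathbb Er_t^2\le C\big(1+b^2\sum_{t<k}a_t+(1+K)\sum_{t<k}a_t^2\big)$.

(b) If (A5) holds and $b=0$, then $r_t\to0$ almost surely.

(c) If (A5) holds and $F(\{r_F=0\})$ has empty interior, then $\limsup r_t\le\omega(b)$ almost surely. The function $\omega$ depends only on $F,\Theta,\ell,G,\lambda_\pm$, and $\omega(b)\to0$ as $b\to0$.

*Proof.* Let $\tau=\min\{1,\lambda_-/(2\ell+2K)\}$ and
$$W(\theta,A)=\min_{y\in\Theta}\Big\{F(y)+\frac{|y-\theta|_A^2}{2\tau}\Big\}.$$
The objective is strongly convex. Let $y_t$ be its minimizer at $(\theta_t,A_t)$, and put
$$W_t=W(\theta_t,A_t),\qquad h_t=y_t-\theta_t,\qquad S_t=|h_t|/\tau.$$
Optimality gives $r_F(y_t)\le\lambda_+S_t$ and $\nabla F(y_t)\cdot h_t\le-|h_t|_{A_t}^2/\tau$. Moreover, $r_F$ is $(2+\ell)$-Lipschitz and $F(y_t)\le W_t\le F(\theta_t)$. Hence
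$$r_t\le CS_t,\qquad|W_t-F(\theta_t)|\le\ell S_t,\qquad\nabla F(\theta_t)\cdot h_t\le(\ell-\lambda_-/\tau)|h_t|^2.\tag{8}$$

The projection is nonexpansive in $|\cdot|_{A_t}$. Thus $|\theta_{t+1}-\theta_t|\le a_t|g_t|/\lambda_-$, and
$$|y_t-\theta_{t+1}|_{A_{t+1}}^2\le|h_t|_{A_t}^2+2a_tg_t\cdot h_t+\frac{a_t^2|g_t|^2}{\lambda_-}+2\|A_{t+1}-A_t\|\,|h_t|^2+2\lambda_+|\theta_{t+1}-\theta_t|^2.$$
Using $y_t$ as a candidate in the definition of $W_{t+1}$, we obtain
$$\begin{aligned}\mathbb E_tW_{t+1}&\le W_t+a_t\big[-\lambda_-S_t^2+\tau(\ell+K)S_t^2+bS_t\big]+Ca_t^2/\tau\\&\le W_t-a_t\Big(\frac{\lambda_-}4S_t^2-\frac{b^2}{\lambda_-}\Big)+C(1+K)a_t^2.\end{aligned}\tag{9}$$
Since $\min_\Theta F\le W_t\le\max_\Theta F$, summing (9) and using (8) proves (a).

Next, $0\le r_t\le\ell$ and $|r_{t+1}-r_t|\le Ca_t|g_t|$, so
$$\mathbb E_tr_{t+1}^3\le r_t^3+Ca_tS_t^2+Ca_t^2.$$
Hence there is $\kappa>0$, independent of $b$ and $K$, such that both $U_t=W_t$ and $U_t=W_t+\kappa r_t^3$ satisfy
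$$U_{t+1}\le U_t-a_t\Big(\frac{\lambda_-}8S_t^2-\frac{b^2}{\lambda_-}\Big)+\zeta_t,\qquad\zeta_t=U_{t+1}-\mathbb E_tU_{t+1}+C(1+K)a_t^2.\tag{10}$$
Both choices of $U_t$ are bounded Lipschitz functions of $(\theta_t,A_t)$. The martingale differences in $\zeta_t$ therefore have variance $O(a_t^2)$, and $\sum\zeta_t$ converges almost surely under (A5). Since $U_t$ is bounded below, (8) and (10) imply
$$\liminf r_t\le Cb.\tag{11}$$

If $b=0$, then $U_t-\sum_{j<t}\zeta_j$ is nonincreasing and bounded. So both choices of $U_t$ converge. Their difference shows that $r_t$ converges, and (11) proves (b).

For (c), define the compact set
$$\mathcal K_b=\{F(\theta)+v:\theta\in\Theta,\ r_F(\theta)\le Cb,\ |v|\le Cb\}.$$
By (8), we can choose $C$ so that $U_t\in\mathcal K_b$ whenever $S_t\le\sqrt8\,b/\lambda_-$. Thus $U_{t+1}\le U_t+\zeta_t$ whenever $U_t\notin\mathcal K_b$. Also $\limsup(U_{t+1}-U_t)\le0$ by (10).

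Since $\sum\zeta_t$ converges, $U_t$ makes only finitely many upcrossings of any nondegenerate closed interval disjoint from $\mathcal K_b$. It follows that $(\liminf U_t,\limsup U_t)\subset\mathcal K_b$.

Let $v(b)$ be the length of the longest interval in $\mathcal K_b$. As $b\downarrow0$, these compact sets decrease to $F(\{r_F=0\})$, which has empty interior. So $v(b)\to0$. Applying the inclusion to both choices of $U_t$ and using (11) gives
$$\limsup r_t^3\le(Cb)^3+2v(b)/\kappa.\qquad∎$$

For MCPG, the condition on $A_t$ holds with $K=0$. For MCPN, $\Upsilon$ is the Frobenius projection onto a convex set and is therefore nonexpansive. Comparing eigenvalues also gives $\|\Upsilon((1-a)H)-\Upsilon(H)\|\le a\lambda_+$. Hence
$$\|A_{t+1}-A_t\|\le a_t(\|Y_t\|_{\mathrm F}+\lambda_+),$$
and the condition holds with $K=C\delta^{-2}$.

### B.2 Proof of Theorem 1

With $\Delta$ standard Gaussian, define
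$$\hat J_\delta(\theta)=\mathbb E_\Delta[q(\Delta)\hat J(\theta+\delta\Delta)],\qquad J_\delta(\theta)=\mathbb E_\Delta[q(\Delta)J(\theta+\delta\Delta)].$$
These are convolutions of bounded functions with a Schwartz kernel, so they have bounded derivatives of all orders. Differentiating the kernel gives
$$\nabla\hat J_\delta(\theta)=\delta^{-1}\mathbb E_\Delta[\psi(\Delta)\hat J(\theta+\delta\Delta)].$$
As $\psi$ is odd, $\mathbb E_tg_t=\nabla\hat J_\delta(\theta_t)$ exactly. Also $\mathbb E_t|g_t|^2\le C\delta^{-2}$. By Lemma 4(b), for every batch,
$$r_{\hat J_\delta}(\theta_t)\to0\quad\text{almost surely}.\tag{12}$$

The Cauchy–Schwarz inequality gives
$$|\hat J_\delta-J_\delta|\le C\mathcal E,\qquad|\nabla\hat J_\delta-\nabla J_\delta|\le C\mathcal E/\delta.\tag{13}$$
Furthermore, $\nabla J_\delta(\theta)=\mathbb E[q(\Delta)\nabla J(\theta+\delta\Delta)]$. Expand $\nabla J$ around $\theta$ to degree $\lceil\beta\rceil-2$. By (A2), the remainder is at most $C|\delta\Delta|^{\beta-1}$. By (3), the polynomial part contributes $\nabla J(\theta)$. Thus
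$$|\nabla J_\delta-\nabla J|\le C\delta^{\beta-1}.\tag{14}$$
Combining (1), (12), (13), (14) and Lemma 2 proves the first claim.

Under (A4) and (4), we have $\gamma^T\le1/n$. The sum in $B$ is at most $C(p/n)^{s/D}$ in the stagewise order and $C(pT/n)^{s/D}$ in the original order. In each case it is $O(\varepsilon_n)$. Also $\sqrt{\ln n/p}\le\varepsilon_n$. So, with $\eta=n^{-2}$, the bounds in Lemmas 2 and 3 are at most $C\varepsilon_n$. Finally, $\varepsilon_n/\delta=\delta^{\beta-1}=\rho_n$. ∎

### B.3 Proof of Theorem 2

We check the conditions of Lemma 4 with $F=J$, $b=C\rho_n$ and $G=C$. Since $\beta\ge2$, the gradient of $J$ is Lipschitz and $\varepsilon_n\le\delta^2$. For either kind of perturbation,
$$|g_t|\le|\psi(\Delta_t)|\Big(C|\Delta_t|+\frac{|e(\theta_t+\delta\Delta_t)|+|e(\theta_t-\delta\Delta_t)|}{2\delta}\Big).\tag{15}$$

For SF, work on the event of Lemma 2. The bias bound follows from (13) and (14). Since $|e|\le J_{\max}$,
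$$\mathbb E_\Delta\big[|\psi(\Delta)|^2e(\theta\pm\delta\Delta)^2\big]\le C\mathcal E(\theta)\le C\delta^2.$$
So (15) gives $G=C$.

For SPSA, work on the event of Lemma 3, where $|e|\le C\varepsilon_n$ on $\Theta^+$. Again (15) gives $G=C$. For $2\le\beta\le3$,
$$J(\theta+\delta\Delta)-J(\theta-\delta\Delta)=2\delta\,\Delta\cdot\nabla J(\theta)+O(\delta^\beta).$$
Since $\mathbb E\Delta\Delta^\top=I$, the bias is at most $C(\delta^{\beta-1}+\varepsilon_n/\delta)\le C\rho_n$.

Lemma 4(a) now proves (i). Lemma 4(c), with the continuity of $r$ and compactness of $\Theta$, proves (ii). ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper bound

Let $\varepsilon=n^{-s/(D+2s)}$, $p=\lceil\varepsilon^{-2}\rceil$ and $\delta=\varepsilon^{1/\beta}$, with $T$ as in (4). In the stagewise order, $B+\sigma\le C\varepsilon$.

Take a maximal $\delta$-separated set $\{\vartheta_i\}\subset\Theta$. The sets $\Theta_i=\{\theta\in\Theta:|\theta-\vartheta_i|\le\delta\}$ cover $\Theta$. Define
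$$\hat v_i=\varepsilon^{-1}\min_{\Theta_i}\hat J_\delta,\qquad v_i=\varepsilon^{-1}\min_{\Theta_i}J_\delta,$$
and probability weights $\hat\pi_i\propto\exp(-\hat v_i)$ and $\pi_i\propto\exp(-v_i)$. The estimator draws $i\sim\hat\pi$ and returns
$$\hat\theta\in\arg\min_{\theta\in\Theta}\big\{\hat J_\delta(\theta)+\varepsilon\delta^{-2}|\theta-\vartheta_i|^2\big\}.$$

*The error in a sampled cell.* Put $E_i=\varepsilon^{-1}\sup_{\Theta_i}\mathcal E$. Lemma 2 with $R=\delta$ gives
$$\mathbb P\big(E_i>C(1+\sqrt{\ln(2/\eta)})\big)\le\eta\qquad\text{for all }\eta\in(0,1).$$
So each fixed exponential moment of $E_i$ is bounded uniformly in $i$ and $n$. By (13), $|\hat v_i-v_i|\le C_1E_i$ for a constant $C_1$. Jensen's inequality then yields
$$\sum_i\hat\pi_i(1+E_i)\le\frac{\sum_i\pi_i\exp((C_1+1)E_i)}{\sum_i\pi_i\exp(-C_1E_i)}\le\sum_i\pi_i\exp(2(C_1+1)E_i).$$
The weights $\pi_i$ are deterministic. Hence
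$$\mathbb E\sum_i\hat\pi_i(1+E_i)\le C.\tag{16}$$

*The error at the output.* Given the drawn index $i$, choose $j$ with $\hat\theta\in\Theta_j$. Put $d_{ij}=|\vartheta_i-\vartheta_j|/\delta$. Comparing $\hat\theta$ with a minimizer of $\hat J_\delta$ on $\Theta_i$ gives $\hat v_j+(d_{ij}-1)_+^2\le\hat v_i+1$. Equivalently,
$$\hat\pi_i\le\hat\pi_j\exp\big(1-(d_{ij}-1)_+^2\big).$$

The point $\hat\theta$ is stationary for the penalized objective. By (1), (13) and (14),
$$r(\hat\theta)\le C\frac\varepsilon\delta(1+d_{ij}+E_j).$$
Averaging over $i$ and enlarging the sum to all pairs $(i,j)$, we obtain
$$\mathbb E[r(\hat\theta)\mid\mathcal F_n]\le C\frac\varepsilon\delta\sum_j\hat\pi_j(1+E_j)\sum_i(1+d_{ij})\exp\big(-(d_{ij}-1)_+^2\big).$$
The inner sum is bounded by a constant depending only on $N$, because the points are $\delta$-separated. By (16), $\mathbb E\,r(\hat\theta)\le C\varepsilon^{1-1/\beta}$. ∎

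### C.2 Lower bound

Put $\varepsilon=n^{-1/(D+2)}$, $\delta=\varepsilon^{1/\beta}$ and $\rho=\varepsilon/\delta$. We construct two systems whose dynamics compress a parameter interval of width $\delta$ into a state-action region of width $\varepsilon$. Their costs differ only in that region.

*The systems.* Choose a smooth function $P_+$ with $P_+(v)=|v|$ for $|v|\ge1$, whose derivative vanishes only at $1/2$. Let $P_-(v)=P_+(-v)$. Then $|P_+'|+|P_-'|\ge c_2>0$ everywhere. Let $\phi_1$ be as in Section 7, and let $\phi_2$ be a smooth cutoff equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

Let $w$ have density $4\cos^2(2\pi w)$ on $[-\frac14,\frac14]$. For a small constant $c_1>0$, define
$$\begin{aligned}f(x,u,w)&=\rho\,\phi_1(\bar x)\,\bar u\,\mathbf e_1,\\c_+(x,u,w)&=\tfrac12+w+c_1\varepsilon\,\phi_1(\bar x)P_+(\bar u/\delta),\\c_-(x,u,w)&=c_+(x,u,w)+\frac{c_1\varepsilon}\gamma(P_--P_+)(\bar x/\varepsilon)\,\phi_2\Big(\frac{|x|+|u|}\varepsilon\Big).\end{aligned}$$
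The Lipschitz constant of $f$ is $O(\rho)$, and those of $c_\pm$ are $O(c_1)$. For small $c_1$ and large $n$, the costs lie in $[0,1]$ and (A1) holds.

*Their cost-to-go.* Write $\tau=\chi(\bar\theta)$. The successive state-action pairs are
$$(\mathbf e_1,\tau\mathbf e_1),\qquad(\rho\tau\mathbf e_1,\rho\tau^2\mathbf e_1),\qquad(0,0),\qquad(0,0),\ \dots$$
At the second pair, $\bar x/\varepsilon=\tau/\delta$. If $|\tau|\le\delta$, the cutoff $\phi_2$ equals one there. Otherwise $P_--P_+$ vanishes there. Consequently,
$$J_\pm(\theta)=\mathrm{const}_\pm+c_1\varepsilon P_\pm\big(\chi(\bar\theta)/\delta\big).$$

Derivatives of order $j\ge1$ are $O(c_1\delta^{\beta-j})$. In particular, for $k=\lceil\beta\rceil-1$, a derivative of order $k$ changes over a distance $h$ by at most
$$Cc_1\min\{\delta^{\beta-k},\delta^{\beta-k-1}h\}\le Cc_1h^{\beta-k}.$$
So (A2) holds for small $c_1$.

*Separation.* On $\Theta$, the gradients are $c_1\rho P_\pm'(\bar\theta/\delta)\mathbf e_1$. They tend to zero uniformly, and the descent step points toward $\bar\theta=0$ whenever $|\bar\theta|\ge\delta$. For large $n$, the projection in the definition of $r$ is therefore inactive. Hence
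$$r_{J_+}(\theta)+r_{J_-}(\theta)\ge c_1c_2\rho\qquad\text{for all }\theta\in\Theta.\tag{17}$$

*Indistinguishability.* The successor states agree in the two systems. The cost distributions differ at no more than $Cn\varepsilon^D$ grid points, since $\varepsilon\ge n^{-1/D}$. At each such point they differ by a translation of size at most $Cc_1\varepsilon$.

The square root of the noise density is absolutely continuous, and its derivative has squared $L^2$ norm $4\pi^2$. A translation by $h$ thus gives squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2\le4\pi^2h^2$. This quantity is subadditive over products. The two batch laws therefore have squared Hellinger distance at most
$$Cc_1^2n\varepsilon^{D+2}=Cc_1^2.$$
For small $c_1$, their total variation distance is at most $1/2$.

The same total variation bound holds for the two laws of any estimator $\hat\theta$. Integrating (17) against the minimum of these two laws gives
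$$\mathbb E_+r_{J_+}(\hat\theta)+\mathbb E_-r_{J_-}(\hat\theta)\ge\tfrac12c_1c_2\rho.$$
Since $\rho=n^{-(\beta-1)/(\beta(D+2))}$, the theorem follows. ∎

## References

- D. P. Bertsekas (1982). Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.* 20.
- N. Bhavsar and Prashanth L. A. (2020). Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles. arXiv:2002.11440.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- R. Fonteneau and Prashanth L. A. (2014). Simultaneous perturbation algorithms for batch off-policy search. arXiv:1403.4514.
- M. Giegrich, R. Oomen and C. Reisinger (2023). $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.
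- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- M. Haußmann, M. M. Çelikok and M. Kandemir (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.
- C. Jin, L. T. Liu, R. Ge and M. I. Jordan (2018). On the local minima of the empirical risk. *NeurIPS*.
- M. Kearns, Y. Mansour and A. Ng (2000). Approximate planning in large POMDPs via reusable trajectories. *NIPS 12*.
- X. Li and A. Milzarek (2022). A unified convergence theorem for stochastic optimization methods. *NeurIPS*.
- A. Lowy, J. Ullman and S. J. Wright (2024). How to make the gradients small privately: improved rates for differentially private non-convex optimization. arXiv:2402.11173.
- D. McAllester (1999). PAC-Bayesian model averaging. *COLT*.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
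- A. Ng and M. I. Jordan (2000). PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*.
- B. T. Polyak and A. B. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26.
- V. B. Tadić and A. Doucet (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27.
- V. Vapnik and A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- N. Vijayan and Prashanth L. A. (2021). Smoothed functional-based gradient algorithms for off-policy reinforcement learning: a non-asymptotic viewpoint. arXiv:2101.02137.
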